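\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\SY}{\Sigma_{\mathbb{Y}}}
\newcommand{\UP}{\overline{\Pi}}
\newcommand{\LP}{\underline{\Pi}}
\newcommand{\M}{\mathcal{M}(\overline{\Pi})}
\newcommand{\CPR}{\mathscr{R}_\alpha}
\newcommand{\IR}{\mathrm{IR}_\alpha^{\mathcal{M}}}

\title[Conformal Regions are IHDRs: A Direct Proof]{A Direct Proof that Conformal Prediction Regions are Imprecise Highest Density Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

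\begin{document}

\begin{abstract}
Caprio, Sale and H\"ullermeier recently identified the Conformal Prediction Region with the Imprecise Highest Density Region (IHDR) of the credal set that a consonant conformal transducer induces. We prove their result from the definitions, on an arbitrary measurable space, by a cycle of three short implications. The proof uses no clouds, no topology and no theorem of Imprecise Probability. In particular, the fact that the conformal plausibility function is the upper envelope of its credal set comes out as a consequence. We also determine the significance levels at which the region has lower probability exactly $1-\alpha$.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:intro}

Conformal prediction (CP) \citep{vovk2005} turns exchangeable data into a set that covers the next observation with a prescribed probability. It gives each candidate outcome $y$ a score $\pi(y)\in[0,1]$, and keeps the candidates whose score exceeds a significance level $\alpha$. The function $\pi$ is the \emph{conformal transducer}, and the set that is kept is the \emph{Conformal Prediction Region} (CPR).

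\citet{cella2022} connected CP to Imprecise Probability (IP). When $\sup\pi=1$, a condition known as \emph{consonance}, they form the plausibility function $\UP(A)=\sup_{y\in A}\pi(y)$, and with it the credal set $\M$ of the probabilities that $\UP$ dominates. The main result of \citet[Proposition 5]{csh2025} is that the Imprecise Highest Density Region (IHDR) of $\M$ is the CPR.

Several routes to this result are known. The first proof of \citet{csh2025} builds a cloud from $\pi$ and invokes the probabilistic constraint of \citet{neumaier2004}. Their second proof quotes from \citet{martin2022} a formula that writes the CPR as an intersection of events, and they note that the result also follows from \citet[Theorem 2]{couso2001}. To read that formula as a statement about $\M$, one needs the \emph{envelope property}, namely that $\UP(A)=\sup_{P\in\M}P(A)$. \citet[Section 2.3]{caprio2025} proves a variant for continuous scores on compact Hausdorff spaces. He shows that $\pi$ is semicontinuous, and computes the upper probability of each singleton by means of two-point distributions. Most recently, \citet[Sections 3.1--3.2]{chau2026} treat split CP on finite label spaces, establishing first the envelope property and then the identity of the two regions. They also report an extension to measurable spaces.

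In this work, we show directly that an event has probability at least $1-\alpha$ under every element of $\M$ if and only if it contains the CPR. One direction is the definition of $\M$. For the other, we test the event against a two-point distribution, the one used by \citet{caprio2025}. The ingredients are thus known. Our contribution is an arrangement of them that needs no preliminary result and no regularity of the outcome space. The saving over the shortest earlier arguments is modest, and Section \ref{sec:disc} states its limits.

Sections \ref{sec:prelim} and \ref{sec:ihdr} contain the definitions. Section \ref{sec:main} gives the proof and its consequences, and Section \ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conformal Prediction}\label{sec:cp}

Let $(\Y,\SY)$ be a nonempty measurable space, let $n\in\mathbb{N}$, and fix data $\mathbf{y^n}=(y_1,\ldots,y_n)\in\Y^n$. A \emph{non-conformity measure} is a function $\Psi:\Y^n\times\Y\to\mathbb{R}$ that is symmetric in its first $n$ arguments. Given a candidate $y\in\Y$, put $y_{n+1}=y$ and $T_i=\Psi((y_j)_{j\neq i},y_i)$ for $i\in\{1,\ldots,n+1\}$. The conformal transducer and the CPR at level $\alpha\in[0,1]$ are
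\begin{equation}\label{eq:cp}
\pi(y)\equiv\pi(y,\mathbf{y^n})\coloneqq\frac{|\{i:T_i\geq T_{n+1}\}|}{n+1},
\qquad
\CPR\equiv\CPR(\mathbf{y^n})\coloneqq\{y\in\Y:\pi(y)>\alpha\}.
\end{equation}
Like \citet{csh2025}, we assume that $\CPR\in\SY$.

\subsection{Imprecise Probabilities}\label{sec:ip}

Suppose that $\pi$ is consonant, that is, $\sup_{y\in\Y}\pi(y)=1$. With the convention $\sup\emptyset=0$, define
\[
\UP(A)\coloneqq\sup_{y\in A}\pi(y),\qquad \LP(A)\coloneqq 1-\UP(A^c),\qquad A\in\SY.
\]
Writing $\Delta_\Y$ for the set of countably additive probabilities on $\SY$, the credal set induced by $\pi$ is
\[
\M\coloneqq\{P\in\Delta_\Y: P(B)\leq\UP(B)\text{ for all }B\in\SY\}.
\]
We denote by $\delta_y$ the Dirac measure at $y$. It belongs to $\Delta_\Y$ whether or not $\{y\}$ is measurable.

\section{Imprecise Highest Density Regions}\label{sec:ihdr}

IHDRs go back to \citet{coolen1992}. We start from their description in \citet[Equation (8)]{csh2025}.

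\begin{definition}[Imprecise Highest Density Region]\label{def:ihdr}
The $(1-\alpha)$-IHDR of $\M$, denoted by $\IR$, is the smallest $A\in\SY$ such that $P(A)\geq1-\alpha$ for all $P\in\M$.
\end{definition}

We take ``smallest'' in its strongest sense: $\IR$ must be contained in every other such event. Its existence is therefore part of what has to be proved.

Two other formulations appear in \citet{csh2025}. Their Equation (11) intersects all the events of lower probability at least $1-\alpha$. Their Definition 4 minimizes volume, or cardinality, among the events of lower probability \emph{exactly} $1-\alpha$. Corollary \ref{cor:readings} covers both. Since $\pi$ is discrete, the exact constraint cannot be met at every level, which is also why \citet{chau2026} work with an inequality.

\section{Identifying the Two Prediction Regions}\label{sec:main}

We can now state and prove the main result.

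\begin{proposition}[The CPR is the IHDR]\label{prop:main}
Let $\pi$ be consonant. For all $n\in\mathbb{N}$, $\alpha\in[0,1]$ and $A\in\SY$, the following are equivalent:
\begin{itemize}
\item[(a)] $\CPR\subseteq A$;
\item[(b)] $\LP(A)\geq1-\alpha$;
\item[(c)] $P(A)\geq1-\alpha$ for all $P\in\M$.
\end{itemize}
In particular, $\IR=\CPR(\mathbf{y^n})$.
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). We have $\pi\leq\alpha$ on $A^c$, so $\UP(A^c)\leq\alpha$.

(b)$\Rightarrow$(c). Every $P\in\M$ satisfies $P(A^c)\leq\UP(A^c)\leq\alpha$.

(c)$\Rightarrow$(a). As $\pi$ takes finitely many values, $\pi(y^\star)=1$ for some $y^\star$. Given $y\notin A$, put
\[
Q=\pi(y)\,\delta_y+(1-\pi(y))\,\delta_{y^\star}.
\]
If an event $B$ contains $y^\star$, then $\UP(B)=1$; otherwise $Q(B)=\pi(y)\delta_y(B)\leq\UP(B)$. So $Q\in\M$, and (c) gives $\pi(y)\leq Q(A^c)\leq\alpha$, that is, $y\notin\CPR$.
\end{proof}

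The envelope property and the other formulations of the IHDR now follow.

\begin{corollary}[Other Formulations of the IHDR]\label{cor:readings}
Let $\pi$ be consonant, let $\alpha\in[0,1]$, and let $\mu$ be any measure on $\SY$, e.g.\ Lebesgue or counting measure.
\begin{itemize}
\item[(i)] $\LP$ is the lower probability of $\M$: for all $A\in\SY$, $\LP(A)=\inf_{P\in\M}P(A)$.
\item[(ii)] $\CPR=\bigcap\{A\in\SY:\LP(A)\geq1-\alpha\}$.
\item[(iii)] An event $A$ with $\LP(A)=1-\alpha$ exists if and only if $\alpha\in\{0\}\cup\pi(\Y)$. In that case $\CPR$ is such an event, and it is contained in all the others.
\item[(iv)] $\CPR$ minimizes $\mu(A)$ subject to $\LP(A)\geq1-\alpha$, and also subject to $\LP(A)=1-\alpha$ whenever this constraint can be met. If $\mu(\CPR)<\infty$, every minimizer of either problem is the union of $\CPR$ and a $\mu$-null set.
\end{itemize}
\end{corollary}

\begin{proof}
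Both sides of (i) lie in $[0,1]$, since $\delta_{y^\star}\in\M$. By (b)$\Leftrightarrow$(c) they have the same lower bounds in $[0,1]$, so they are equal. Part (ii) follows from (a)$\Leftrightarrow$(b).

For (iii), if $\LP(A)=1-\alpha$, then $\alpha=\UP(A^c)$, which lies in $\{0\}\cup\pi(\Y)$ because $\pi(\Y)$ is finite. Moreover, $\CPR\subseteq A$ by (b)$\Rightarrow$(a). Conversely, if $\alpha\in\{0\}\cup\pi(\Y)$, then $\UP(\CPR^c)=\sup\{\pi(y):\pi(y)\leq\alpha\}=\alpha$.

In both problems of (iv), $\CPR$ is feasible and every feasible $A$ contains it. The claim follows from $\mu(A)=\mu(\CPR)+\mu(A\setminus\CPR)$.
\end{proof}

For completeness, we also derive the coverage guarantee that \citet{csh2025} attach to their result. The argument is the classical rank count of CP \citep{vovk2005}, and it is the only place where exchangeability enters.

\begin{corollary}[Coverage of the IHDR]\label{cor:cover}
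Let $\Psi$ be measurable, and let $\pi(\cdot,\mathbf{y^n})$ be consonant for every $\mathbf{y^n}$. If $Y_1,\ldots,Y_{n+1}$ are exchangeable under $\mathbf{P}$, and $\IR$ is computed from $\mathbf{Y^n}=(Y_1,\ldots,Y_n)$, then
\[
\mathbf{P}\big[Y_{n+1}\in\IR\big]\geq1-\alpha\quad\text{for all }\alpha\in[0,1].
\]
\end{corollary}

\begin{proof}
Compute the $T_i$'s from $Y_1,\ldots,Y_{n+1}$, and let $I$ be the set of indices $i$ for which $|\{j:T_j\geq T_i\}|\leq\alpha(n+1)$. If $I\neq\emptyset$, pick $i\in I$ with the smallest $T_i$; then $I\subseteq\{j:T_j\geq T_i\}$. Hence $|I|\leq\alpha(n+1)$ in every case. By Proposition \ref{prop:main} and \eqref{eq:cp}, $Y_{n+1}\notin\IR$ exactly when $n+1\in I$. The $T_i$'s are exchangeable by the symmetry of $\Psi$, so this event has probability $\mathbb{E}|I|/(n+1)\leq\alpha$.
\end{proof}

\subsection{Varying the Transducer and the Credal Set}

The proof of Proposition \ref{prop:main} only uses that $\pi$ maps $\Y$ to $[0,1]$ and attains the value $1$. It therefore applies unchanged to the adjusted transducers recalled in \citet[Section 3]{csh2025}, and to the normalized split transducer of \citet{chau2026}. It also yields the variant of \citet[Section 2.3]{caprio2025}, without the compactness and continuity assumed there.

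\begin{proposition}[Domination on Closed Sets]\label{prop:closed}
Let $\Y$ be a topological space whose points are closed, let $\SY$ be its Borel $\sigma$-algebra, and let $\pi$ be consonant. Call $\mathcal{M}_{\mathrm{cl}}$ the set of finitely additive probabilities $P$ on $\SY$ with $P(F)\leq\UP(F)$ for all closed $F$. Then, for all $\alpha\in[0,1]$,
\[
\CPR=\bigcap\{A\in\SY:P(A)\geq1-\alpha\text{ for all }P\in\mathcal{M}_{\mathrm{cl}}\}.
\]
\end{proposition}

\begin{proof}
Since $\M\subseteq\mathcal{M}_{\mathrm{cl}}$, each event on the right contains $\CPR$ by (c)$\Rightarrow$(a). If $y\notin\CPR$, then $P(\{y\})\leq\pi(y)\leq\alpha$ for all $P\in\mathcal{M}_{\mathrm{cl}}$, so $\Y\setminus\{y\}$ is one of these events.
\end{proof}

\subsection{Discussion}\label{sec:disc}

Let us first explain why the inequality in Definition \ref{def:ihdr} is needed for a statement about all $\alpha$. The three-label example of \citet[Section 5.2]{csh2025} has $\Y=\{a,b,c\}$ and
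\[
\pi(a)=\tfrac{21}{101},\qquad\pi(b)=\tfrac{51}{101},\qquad\pi(c)=1.
\]
Here $\LP$ takes only the values $0$, $50/101$, $80/101$ and $1$. At $\alpha=0.3$, no event has lower probability $0.7$, so the exact formulation defines no region. Proposition \ref{prop:main} gives $\IR=\{b,c\}$, whose lower probability is $80/101$. Consonance is needed too. If $\sup\pi<1$, then $\M$ is empty and $A=\emptyset$ satisfies (c), whereas $\mathscr{R}_0=\Y$.

We next compare our proof with the earlier ones. In the cloud proof, Neumaier's constraint serves to show that the CPR has lower probability at least $1-\alpha$, which is our first implication. That proof then passes from an inequality between lower probabilities to an inclusion between sets. Monotonicity alone does not allow this step: in the example, $\LP(\{a,c\})\leq\LP(\{b,c\})$, but $\{a,c\}\not\subseteq\{b,c\}$. Our third implication supplies the minimality of the CPR. Unlike the routes through \citet{martin2022} and \citet{couso2001}, ours quotes neither a theorem on level sets nor the envelope property, a classical fact for which see \citet{dubois1992} and \citet{decooman1999}. From \citet{caprio2025} we keep only the distribution $Q$. The finite range of $\pi$ replaces his semicontinuity and compactness argument. Evaluating $Q$ on $A^c$ removes the computation of singleton upper probabilities, together with the need for measurable singletons.

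This comparison has two limits. First, if one grants the envelope property, or defines the IHDR through $\LP$ without reference to $\M$, then only (a)$\Leftrightarrow$(b) is needed. That equivalence just unwinds a supremum and underlies Martin's formula; we neither shorten it nor claim it. What we simplify is the complete argument, starting from the credal set. Second, we replace the two propositions in the main text of \citet{chau2026} by a single cycle, but we have not examined the proofs in their appendix. We therefore cannot certify that ours is shorter than theirs line by line.

\section{Conclusion}\label{sec:concl}

The events to which the whole conformal credal set gives probability at least $1-\alpha$ are exactly the measurable supersets of the CPR, and a two-point distribution suffices to see this. The identity of \citet{csh2025} follows at every level and on every measurable space, as does its exact-level form wherever that form defines a region. The argument depends on a fully plausible point $y^\star$, which absorbs the mass that is not placed on $y$. It would be interesting to know what can play this role for conformal credal sets that are built without consonance.

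\end{document}
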